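# Binary sparse signal recovery with geometric sensors: the optimal order above polylogarithmic sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary sensor network, each row of the measurement matrix must be realized by a geometric field of view. This paper studies how many such sensors are needed to locate any $k$ targets among $n$ sites in $\mathbb R^D$, for fixed $D\ge2$, when $n_v$ outputs may be flipped. For fields of view of bounded algebraic complexity, $\Omega(n^{1/D}(k^{1-1/D}+n_v))$ sensors are necessary, for every placement of the sites and every logic operator that depends on the number of targets seen. On a cubic grid, $O(n^{1/D}(k^{1-1/D}+n_v+\log n))$ half-space sensors with the 'exclusive or' operator are sufficient, with exact recovery in polynomial time. The bounds match whenever $k^{1-1/D}+n_v\ge\log n$. In particular, the noiseless planar problem takes $\Theta(\sqrt{kn})$ sensors for $\log^2n\le k\le n$. Corresponding results are obtained for sensors of limited range and for real-valued signals.

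**Keywords:** Binary sparse signal recovery; Logic observation; Field of view; Linear programming decoding

## 1. Introduction

Binary sensor networks locate targets from one bit per sensor. The monitored region is divided into $n$ sites, the targets form a $k$-sparse binary vector, and each sensor applies a logic operator to the sites in its field of view (FOV) [1,2]. Hu, Wen, Lai, Wong and Shen [1] developed recovery algorithms for the 'exclusive or' (XOR) and 'or' (OR) operators. For a matrix with column weight $n_c$ and column overlaps at most $n_s$, they showed that matching pursuit succeeds for XOR if $n_c>(2k-1)n_s+2n_v$, where $n_v$ outputs are flipped.

The FOVs that motivate this model are simple shapes, such as disks and lines, but the matrix construction in [1] places no geometric restriction on its rows. Without such a restriction, $O(k\log n)$ parity observations suffice, by the parity checks of BCH codes; see also [3]. A network designer therefore needs to know how many sensors are required when the rows must be geometric, and whether that number permits efficient recovery.

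We briefly review the closest results. For one target, Shrivastava et al. [4] determined the order of the resolution attainable with proximity sensors. Several targets and OR sensors were studied for random proximity networks in [5], and for axis-parallel boxes by Berendsohn and Kozma [6]. On a square grid, the lines in $2k$ short lattice directions satisfy the noiseless condition of [1] and give $O(k^{3/2}\sqrt n)$ sensors. A recent theorem in discrete tomography [7] shows that $O(\sqrt k)$ lattice directions determine $k$ lattice points from exact counts, which gives $O(k^{3/4}\sqrt n)$ integer-valued observations. Arnold and Roche [8] use random lattice directions of height $O(\sqrt k)$ to isolate the terms of a sparse bivariate polynomial. That scale also appears below, but their guarantee holds for each input separately. Compressive sensing results for tomography include an average-case analysis [9] and bounds in which the number of angles is proportional to the sparsity, up to logarithms [10].

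We show that, on a cubic grid in fixed dimension $D\ge2$ and for FOVs of bounded algebraic complexity, the smallest number of sensors is

$$m=\Theta\big(n^{1/D}(k^{1-1/D}+n_v)\big)\qquad\text{provided that } k^{1-1/D}+n_v\ge\log n. \tag{1}$$

The main contributions are the following.

- The lower bound in (1) is proved for all $k$, all placements of the sites and all operators that depend on the number of targets in the FOV. For OR, it holds with $\min\{k^2,n\}$ in place of $k$.
- The upper bound is attained by half-space XOR sensors. One network works for all signals and all noise patterns, and recovery takes polynomial time.
- The same construction gives a multi-target resolution law for proximity sensors, and stable recovery of real sparse signals from sums over slabs.

The lower bound uses polynomial partitioning [11,12]. The upper bound uses the potential estimate behind Kaufman's projection theorem [13], a mixture of check sizes in the spirit of LT codes [14], and the relaxation of Feldman, Wainwright and Karger [15]. The main new step is a multiscale analysis of random slabs that avoids a multiplicative logarithmic loss.

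Section 2 gives the framework and the lower bound. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 works out three examples, and Section 6 concludes.

## 2. Framework and basic notations

Fix $D\ge2$ and put $\alpha=1-1/D$. Logarithms are natural unless a base is shown. Let $P\subset\mathbb R^D$ be a set of $n$ sites, and let $1\le k\le n$. A signal $x\in\{0,1\}^P$ is $k$-sparse if it has at most $k$ nonzero entries. A network of $m$ sensors has the measurement matrix $A$, where $A_{ip}=1$ if site $p$ lies in the $i$th FOV and $A_{ip}=0$ otherwise. The observation is

$$y_i=\varphi_i\Big(\sum_{p\in P}A_{ip}x_p\Big)\oplus v_i,\qquad i=1,\dots,m, \tag{2}$$

where $\varphi_i$ takes values in $\{0,1\}$ and the binary noise $v$ has at most $n_v$ nonzero entries. XOR sensors have $\varphi_i(s)=s\bmod2$, and OR sensors have $\varphi_i(s)=\min\{s,1\}$.

**Definition 2.1.** A network is *$(k,n_v)$-identifying* if $y$ determines $x$ for every $k$-sparse $x$ and every admissible $v$. Equivalently, the noiseless outputs of distinct $k$-sparse signals differ in at least $2n_v+1$ positions.

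For a nonnegative vector $f$, write $f(S)=\sum_{q\in S}f_q$. Let $f^*(s)$ be its $s$th largest entry, with $f^*(s)=0$ beyond its length.

### 2.1. Geometric fields of view

**Definition 2.2.** A FOV has *complexity at most $\Delta$* if it is a Boolean combination of at most $\Delta$ sets $\{g\ge0\}$, where each $g$ is a polynomial of degree at most $\Delta$. A FOV *splits* a set of sites if it contains some but not all of them.

Lines, segments, balls, slabs and polytopes with boundedly many facets have bounded complexity. In this subsection, constants depend only on $D$ and $\Delta$.

We use two published facts. First, for every integer $E\ge1$ there is a nonzero polynomial of degree at most $E$ such that the complement of its zero set has $O(E^D)$ connected components, each containing $O(n/E^D)$ sites [11]. Second, the zero set of any nonzero polynomial of degree at most $\Delta$ meets $O(E^{D-1})$ of these components [12, Theorem A.2].

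**Lemma 2.1.** *There is a constant $K_0$ with the following property. Given finitely many FOVs of complexity at most $\Delta$ and $K_0\le K\le n$, there are disjoint groups of sites, each of size between $2$ and $K$, which cover at least $n/2$ sites and of which each FOV splits $O((n/K)^\alpha)$.*

**Proof.** Add a small positive constant to each defining polynomial. This preserves $A$ and makes all these polynomials nonzero at all sites. We may then perturb the sites, still preserving $A$, so that their coordinates are algebraically independent. A nonzero polynomial of degree at most $E$ now vanishes at fewer than $\binom{E+D}{D}$ sites.

Apply the first fact with $E$ of order $(n/K)^{1/D}$, large enough that each component has at most $K$ sites. Discard the sites on the zero set and those that are alone in their component. Their number is $O(E^D)=O(n/K)$, which is at most $n/2$ if $K_0$ is large. Group the other sites by component. If a FOV splits a group, one of its polynomials vanishes somewhere in that component. The second fact completes the proof. □

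**Theorem 2.1.** *Every $(k,n_v)$-identifying network of the form (2), with FOVs of complexity at most $\Delta$, satisfies*

$$m\ge c\,n^{1/D}(k^\alpha+n_v).$$

*If all sensors are OR sensors, then also $m\ge c\,n^{1/D}\min\{k^2,n\}^\alpha$. Here $c=c(D,\Delta)>0$.*

**Proof.** If $n<K_0$, use $m\ge2n_v+1$. Otherwise, let $m_G$ be the number of sensors that split a group $G$ of Lemma 2.1. Then

$$\sum_Gm_G\le Cm(n/K)^\alpha. \tag{3}$$

First take $K=K_0$. Single targets at two sites of $G$ must be distinguished, so $m_G\ge2n_v+1$. There are at least $n/(2K_0)$ groups, and (3) gives $m\ge cn^{1/D}(2n_v+1)$. This also proves both assertions when $k<K_0$.

For $k\ge K_0$, take $K=k$. A sensor that does not split $G$ gives the same output on all subsets of $G$ of size $\lfloor|G|/2\rfloor$. Hence

$$m_G\ge\log_2\binom{|G|}{\lfloor|G|/2\rfloor}\ge\lfloor|G|/2\rfloor\ge|G|/3. \tag{4}$$

By (3), $m\ge cn^{1/D}k^\alpha$.

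For OR sensors, consider $p\in G$ and a nonempty $S\subset G\setminus\{p\}$ with $|S|\le k-1$. Some FOV contains $p$ and avoids $S$, and this FOV splits $G$. Thus, in the submatrix formed by $G$ and its splitting sensors, no column is covered by at most $k-1$ others. Bassalygo's bound [17] states that such a matrix has at least $\min\{|G|,\binom{k+1}2\}$ rows. Taking $K=\min\{n,\binom{k+1}2\}$ gives $m_G\ge|G|$, and (3) finishes the proof. □

**Remark 2.1.** A matrix with $n_c>kn_s$ is identifying for OR [1, Theorem 4.2]. Geometric matrices that satisfy the overlap conditions of [1] are therefore subject to the larger bound in Theorem 2.1, even when they are used with XOR.

### 2.2. Bands

From now on, unless stated otherwise, distinct sites are at distance at least $1$. The difference of two nested FOVs is called a *band*. Its parity is the XOR of two sensor outputs. We identify a band with the set of sites in it.

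**Definition 2.3.** A *$(\kappa,\Gamma)$-family* assigns to each width $w\in(0,1]$ a measure $\lambda_w$ on bands, of total mass at most $\Gamma/w$, such that

$$\lambda_w\{\sigma:p\in\sigma\}=1,\qquad \lambda_w\{\sigma:p,q\in\sigma\}\le\frac{\kappa w}{|p-q|} \tag{5}$$

for all sites $p$ and all sites $q\ne p$.

**Example 2.1.** Suppose that $P$ lies in the ball of radius $R\ge1$ about the origin. Both families below have $\kappa=O_D(1)$.

(i) *Half-spaces.* Take the slabs $\{p:a<e\cdot p\le a+w\}$. Here $e$ is a uniform unit vector, and $a\in[-R-1,R]$ carries Lebesgue measure divided by $w$. Each site has measure $1$. A pair has measure at most $\Pr[|e\cdot(p-q)|\le w]=O_D(w/|p-q|)$. Thus we can take $\Gamma=2R+1$.

(ii) *Balls.* Fix $\rho\ge1$. Take the shells $\{p:a<|p-z|\le a+w\}$, where $|z|\le R+3\rho$ and $a\in[\rho,2\rho]$. The parameters $(z,a)$ whose shell contains a given site have a Lebesgue measure that is independent of the site and is at least $c_D\rho^Dw$. Normalize by this number.

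If a shell contains $p$ and $q$, then $|z-p|\le3\rho$ and $\big||z-p|^2-|z-q|^2\big|\le6\rho w$. The latter condition confines $z$ to a slab of thickness $6\rho w/|p-q|$. For each $z$, the admissible $a$ lie in an interval of length $w$. This proves (5), with $\Gamma=O_D((R+\rho)^D/\rho^{D-1})$.

## 3. The proposed algorithms

### 3.1. Construction of the measurement matrix

Isolating a target inside a compact cluster of $b$ targets calls for bands of width about $b^{-\alpha}$. Such thin bands are expensive, but there are comparatively few large compact clusters, so a few thin bands per site suffice. Scattered signals are far more numerous and need more bands per site, but those bands can be wide. The construction balances the two effects.

Round $k$ up to a power of two, $k=2^J$. Put $\gamma=1/(6D)$ and $L=n_v+\log(2n)$. Let $B$ be a sufficiently large constant depending only on $D$ and $\kappa$. For $0\le j\le J$, define

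$$b_j=\frac k{2^j},\qquad \Lambda_j=\min\{b_j,2^j\}^\gamma,\qquad w_j=\frac1{B\Lambda_jb_j^\alpha},\qquad d_j=B\Big(2^{4\gamma j}+\frac L{b_j}\Big). \tag{6}$$

**Construction Algorithm**

1. *Initialization.* Choose a $(\kappa,\Gamma)$-family and compute (6).
2. *Sampling.* Independently for each $j$, draw a Poisson process of bands with intensity $d_j\lambda_{w_j}$. These are the bands of *level $j$*.
3. *Output.* Discard the empty bands. For each remaining band, counted with multiplicity, install XOR sensors on its two nested FOVs.

Since $5\gamma<\alpha$ and $\gamma<1/D$, the expected number of bands is at most

$$\sum_j\frac{d_j\Gamma}{w_j}\le B^2\Gamma\Big(k^\alpha\sum_j2^{(5\gamma-\alpha)j}+L\sum_jb_j^{\gamma-1/D}\Big)=O\big(\Gamma(k^\alpha+L)\big). \tag{7}$$

### 3.2. Linear programming (LP)-based recovery algorithm

Let $y_\sigma$ be the XOR of the two outputs belonging to the band $\sigma$. At most $n_v$ of these parities are wrong. Let $\mathcal Q$ be the set of pairs $(u,\xi)$ with $u\in[0,1]^P$, $\xi_\sigma\ge0$ and $\sum_\sigma\xi_\sigma\le n_v$, such that

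$$\sum_{p\in\sigma}|u_p-a_p|\ge1-\xi_\sigma \tag{8}$$

for every band $\sigma$ and every $a\in\{0,1\}^\sigma$ whose parity differs from $y_\sigma$. These are the constraints of [15] with a budget for noise. They are linear because $a$ is binary.

**Algorithm LP**

Task: recover a $k$-sparse signal from the band parities.

1. *Initialization.* Set $\hat x=0$.
2. *Main iteration.* Repeat $J+1$ times: find $(u,\xi)\in\mathcal Q$ minimizing $\|u-\hat x\|_1$, and replace $\hat x$ by a binary vector nearest to $u$.
3. *Output.* Return $\hat x$.

The strongest constraint (8) for a band is found by rounding $u$ on that band and, if the parity requires it, flipping a coordinate nearest to $1/2$. By the equivalence of separation and optimization [18], the running time is polynomial in $n$ and $m$.

## 4. Analysis and discussions of algorithms

In Lemmas 4.1–4.3 and the proof of Theorem 4.1, $C$ denotes constants that depend only on $D$ and $\kappa$, and not on $B$.

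### 4.1. Patterns

Tile $\mathbb R^D$ by nested grids of half-open cubes, with side $2^jk^{1/D}$ at level $j$. A *pattern of level $j$* is a set $T$ of at most $k$ sites, consisting of exactly $b_j$ sites from each of $M\ge1$ cubes of level $j$. When a pattern is fixed, we omit the index $j$ from the parameters in (6) and write

$$t=|T|=Mb,\qquad U_T(q)=\sum_{p\in T\setminus\{q\}}\frac1{|p-q|}\quad(q\in P).$$

Note that $M\le2^j$ and $k/t\le2^j$.

**Lemma 4.1.** *Every nonempty set $T_0$ of at most $k$ sites contains a pattern $T$, of some level $j$, with $|T_0|\le C\Lambda_j|T|$.*

**Proof.** Assign to $p\in T_0$ the smallest $j$ for which its level-$j$ cube contains at least $b_j$ points of $T_0$. Such a level exists because $b_J=1$. Let $M_j$ count the level-$j$ cubes that contain at least $b_j$ points of $T_0$.

Each such cube contains at most $2^{D+1}b_j$ points assigned to $j$. This is clear for $j=0$. For $j>0$, these points lie in at most $2^D$ subcubes, each containing fewer than $2b_j$ points. Hence $|T_0|\le2^{D+1}\sum_jb_jM_j$.

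Since $\sum_j1/\Lambda_j\le C$, some $j$ satisfies $|T_0|\le C\Lambda_jb_jM_j$. Choose $b_j$ points from each of its $M_j$ cubes. □

**Lemma 4.2.** *For every pattern $T$ and every integer $s\ge1$,*

$$U_T^*(s)\le6ts^{-1/D},\qquad U_T^*(s)\le Cb^\alpha\Big((t/s)^{1/D}+\frac tk\Big). \tag{9}$$

**Proof.** In a $1$-separated set, a ball of radius $a\ge1$ contains at most $(3a)^D$ points. The $i$th nearest neighbor of a point is therefore at distance at least $i^{1/D}/3$. For any point $p$ and finite subset $S$ of such a set, it follows that

$$\sum_{q\in S\setminus\{p\}}|p-q|^{-1}\le6|S|^\alpha. \tag{10}$$

We may assume $s\le n$. Let $S$ consist of the $s$ sites with largest $U_T$. Summing (10) over $p\in T$ and dividing by $s$ gives the first bound.

For the second, call a pair $(p,q)\in T\times S$ near if their level-$j$ cubes coincide or touch. Let $s_i$ count the points of $S$ in the $i$th cube of $T$ and the cubes touching it. Then $\sum_is_i\le3^Ds$. By (10) and concavity, the near pairs contribute at most

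$$6b\sum_{i=1}^Ms_i^\alpha\le CbM^{1/D}s^\alpha=Cb^\alpha t^{1/D}s^\alpha$$

to $\sum_{q\in S}U_T(q)$.

For the other pairs, $|p-q|$ is at least $2^jk^{1/D}/(2\sqrt D)$ times the distance between the indices of their cubes in $\mathbb Z^D$. By (10) in $\mathbb Z^D$, each $q$ receives from these pairs at most

$$\frac{CbM^\alpha}{2^jk^{1/D}}\le Cb^\alpha\frac M{2^j}=Cb^\alpha\frac tk.$$

Add the two contributions and divide by $s$. □

### 4.2. Private bands

A sampled band of level $j$ is *private* for a level-$j$ pattern $T$ if it contains exactly one site of $T$. For $q\notin T$, let $\mu_q$ be the expected number of private bands containing $q$. By (5),

$$\mu_q\le\kappa dw\,U_T(q). \tag{11}$$

For $S\subset P\setminus T$, let $Y(S)$ count the private bands that meet $S$. Put $h=\lceil d^{1/4}\rceil$.

**Lemma 4.3.** *With probability at least $1-1/(2n)$, every pattern $T$ has at least $dt/2$ private bands and satisfies*

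$$Y(S)\le\frac{dt}{36}+\sum_{q\in S}(h+16\mu_q)\qquad\text{for all }S\subset P\setminus T. \tag{12}$$

**Proof.** Fix $T$. Summing the second bound in (9) over $s\le t$ gives $\sum_{q\in T}U_T(q)\le Cb^\alpha t$. For integers $i\ge0$ we have $\mathbf 1_{[i=1]}\ge i-i(i-1)$. By (5), the number of private bands is therefore Poisson with mean at least

$$d\Big(t-\kappa w\sum_{q\in T}U_T(q)\Big)\ge dt(1-C/B)\ge\frac{3dt}4.$$

By the Chernoff bound, it is below $dt/2$ with probability at most $e^{-dt/24}$.

Next put $g_q=h+16\mu_q$, and suppose that $S$ violates (12). Assign each private band meeting $S$ to one of its sites in $S$, and let $i_q$ be the number assigned to $q$. Keep only the sites with $i_q>g_q$. Their numbers $i_q$ have sum greater than $dt/36$.

For prescribed numbers $i_q$, consider pairwise disjoint collections consisting of $i_q$ private bands through each $q$. By the factorial moment formula for a Poisson process, the expected number of such choices is $\prod_q\mu_q^{i_q}/i_q!$. Thus (12) fails with probability at most

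$$e^{-dt/36}\prod_{q\notin T}\Big(1+\sum_{i>g_q}\frac{(e\mu_q)^i}{i!}\Big). \tag{13}$$

For large $B$ we have $h\ge\max\{16,D+1\}$. If $i>g_q$, then $2e^2\mu_q/i\le\min\{1,\mu_q\}$. Using $i!\ge(i/e)^i$, the inner sum in (13) is at most $2^{-h}\min\{1,\mu_q\}^{D+1}$.

By (9) and (11), $\mu^*(s)\le as^{-1/D}$ with $a=dtb^{-\alpha}$, provided that $B\ge6\kappa$. Hence

$$\sum_{q\notin T}\min\{1,\mu_q\}^{D+1}\le\int_0^\infty\min\{1,as^{-1/D}\}^{D+1}\,ds=(D+1)d^DM^{D-1}t.$$

Since $M\le2^j\le d^{1/(4\gamma)}$ and $d\ge B$, this is at most $2^ht$ for large $B$. So (13) is at most $e^{-dt/36+t}$. The total failure probability for $T$ is then at most $e^{-dt/40}$.

It remains to count patterns. At most $n$ cubes of level $j$ contain sites, and each contains at most $Ck2^{jD}$ sites. The number of level-$j$ patterns with $M$ cubes is therefore at most

$$n^M\big(C2^{j(D+1)}\big)^{bM}\le e^{Cdt/B}.$$

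Here we used $\log n\le db/B$ and $j+1\le Cd/B$. Since $d_jb_j\ge BL$, the probability that some pattern fails is at most

$$(J+1)\sum_{M\ge1}e^{-BLM/50}\le\frac1{2n}$$

for large $B$. □

### 4.3. A domination inequality

For a nonnegative vector $\omega$ on $P$, define

$$V(\omega)=\sum_\sigma\max\Big\{0,\ 2\max_{p\in\sigma}\omega_p-\omega(\sigma)\Big\},$$

where the sum is over the constructed bands. A band contributes when one of its sites outweighs all its other sites together.

**Theorem 4.1.** *Assume the event of Lemma 4.3. Let $\omega\ge0$, and let $1\le r\le k$ be an integer. If some set of at most $r$ sites carries at least a quarter of $\|\omega\|_1$, then*

$$\|\omega\|_1\le\min\Big\{1,\frac r{10L}\Big\}V(\omega). \tag{14}$$

**Proof.** Assume $\omega\ne0$. Choose $\tau\in\{1,\dots,r\}$ maximizing $\omega^*(\tau)\tau^{1-\gamma}$, and put $\theta=\omega^*(\tau)>0$. Then $\omega^*(s)\le\theta(\tau/s)^{1-\gamma}$ for $s\le r$, so

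$$\|\omega\|_1\le4\sum_{s\le r}\omega^*(s)\le\frac4\gamma\,\theta\tau^{1-\gamma}r^\gamma. \tag{15}$$

For $s>r$, use $\omega^*(s)\le\|\omega\|_1/s$. It follows that $\omega^*(s)\le C\theta(\tau/s)^{1-\gamma}$ for every $s$.

Apply Lemma 4.1 to the $\tau$ heaviest sites. It gives a pattern $T$ with $\tau\le C\Lambda t$ and $\omega_p\ge\theta$ on $T$. Put $f_q=\min\{1,\omega_q/\theta\}$ outside $T$, and $f_q=0$ on $T$. Then

$$f^*(s)\le\min\{1,C\Lambda(t/s)^{1-\gamma}\},\qquad \|f\|_1\le\frac{\|\omega\|_1}\theta\le C\Lambda t(k/t)^\gamma\le C2^{2\gamma j}t. \tag{16}$$

By the rearrangement inequality, (9) and (16),

$$\sum_qf_qU_T(q)\le Cb^\alpha\Big(\sum_{s\le t}(t/s)^{1/D}+\Lambda\sum_{s>t}(t/s)^{1+1/D-\gamma}+\frac tk\|f\|_1\Big)\le C\Lambda b^\alpha t.$$

Together with (6), (11) and (16), this gives, for large $B$,

$$16\sum_{q\notin T}f_q\mu_q\le\frac{Cdt}B\le\frac{dt}{36},\qquad h\|f\|_1\le Cd^{3/4}t\le\frac{dt}{36}. \tag{17}$$

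Keep the bands fixed, and form a random set $S$ by including each $q$ independently with probability $f_q$. A private band with $f(\sigma)\ge1/2$ meets $S$ with probability at least $1-e^{-1/2}>1/3$. By (12) and (17), the number of such bands is at most $3\,\mathbb E\,Y(S)\le dt/4$.

Thus at least $dt/4$ private bands have $f(\sigma)<1/2$. In each of them, the site of $T$ has weight at least $\theta$, and the other sites have total weight below $\theta/2$. Therefore

$$V(\omega)\ge\theta dt/8.$$

By (16), $\|\omega\|_1\le C\theta dt/B\le V(\omega)$. By (15) and $dt\ge BL$,

$$\|\omega\|_1\le\frac{4\theta r}\gamma\le\frac{32r}{\gamma BL}V(\omega)\le\frac r{10L}V(\omega).$$

This proves (14). □

### 4.4. Analysis of Algorithm LP

**Theorem 4.2.** *Let $P\subset\mathbb R^D$ be a $1$-separated set of $n$ sites with a $(\kappa,\Gamma)$-family of bands. With probability at least $1-1/n$, the Construction Algorithm produces*

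$$m=O_{D,\kappa}\big(\Gamma(k^\alpha+n_v+\log n)\big)$$

*XOR sensors for which Algorithm LP recovers every $k$-sparse binary signal under every pattern of at most $n_v$ flipped outputs. If $n_v=0$, one iteration suffices.*

**Proof.** The number of sampled bands is Poisson. Its mean is at most the left side of (7), and that quantity is at least $BL$. By the Chernoff bound, the number exceeds twice that quantity with probability at most $e^{-BL/3}\le1/(2n)$. Assume that this does not happen and that the event of Lemma 4.3 holds.

The true signal $x$ is feasible, with $\xi_\sigma=1$ on the bands whose parity is wrong and $\xi_\sigma=0$ elsewhere. Let $E$ be the set of positions at which the current estimate $\hat x$ differs from $x$. Initially $|E|\le k$. If $E$ is empty, the minimizer is $u=x$. Otherwise, let $(u,\xi)$ be a minimizer and put $\omega_p=|u_p-x_p|$. Optimality gives

$$|E|-\omega(E)+\omega(P\setminus E)=\|u-\hat x\|_1\le|E|.$$

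Hence $E$ carries at least half of $\|\omega\|_1$.

Consider a band $\sigma$ whose parity is correct, and let $p\in\sigma$. Apply (8) to the restriction of $x$ to $\sigma$ with coordinate $p$ flipped. This yields $2\omega_p-\omega(\sigma)\le\xi_\sigma$. A band whose parity is wrong contributes at most $1$ to $V(\omega)$. Therefore

$$V(\omega)\le2n_v\le2L.$$

Theorem 4.1 with $r=|E|$ gives $\|\omega\|_1\le|E|/5$, and it gives $\omega=0$ if $n_v=0$. Rounding can produce an error only where $\omega_p\ge1/2$. The new estimate thus has at most $2|E|/5$ errors. After $J+1$ iterations, fewer than one error remains. □

## 5. Examples

In Corollaries 5.1–5.3, $P=\{1,\dots,N\}^D$ with $N\ge2$, so that $n=N^D$. The sparsity is again any integer $1\le k\le n$.

### 5.1. Half-space sensors

Example 2.1(i) has $\Gamma=O_D(N)$. Theorems 2.1 and 4.2 give the law (1).

**Corollary 5.1.** *Fix $D\ge2$ and $\Delta\ge1$, and suppose that $k^\alpha+n_v\ge\log n$. The smallest $(k,n_v)$-identifying network on the grid with FOVs of complexity at most $\Delta$ has $\Theta(n^{1/D}(k^\alpha+n_v))$ sensors. This order is attained by half-space XOR sensors with polynomial-time recovery.*

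Table 1 compares the planar bounds.

**Table 1.** Noiseless recovery on a square grid, for $\log^2n\le k\le n$.

| Observation | Number of observations |
|---|---|
| XOR on lattice lines, using the condition of [1] | $O(k^{3/2}\sqrt n)$ |
| Exact counts on lattice lines, using [7] | $O(k^{3/4}\sqrt n)$ |
| XOR on half-planes, Theorem 4.2 | $O(\sqrt{kn})$ |
| Any operator in (2), bounded complexity, Theorem 2.1 | $\Omega(\sqrt{kn})$ |
| OR, bounded complexity, Theorem 2.1 | $\Omega(\min\{k\sqrt n,n\})$ |

### 5.2. Proximity sensors

**Corollary 5.2.** *Let $k^{1/D}\le\rho\le N$. On the grid, $O_D(n\rho^{1-D}(k^\alpha+n_v+\log n))$ XOR sensors whose FOVs are balls with radii in $[\rho,3\rho]$ suffice for polynomial-time recovery. Every $(k,n_v)$-identifying network with convex FOVs of diameter at most $6\rho$ has $\Omega_D(n\rho^{1-D}(k^\alpha+n_v))$ sensors.*

**Proof.** The upper bound follows from Example 2.1(ii) and Theorem 4.2.

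There are at least $n/2$ pairs of adjacent sites along the first axis, and each must be split by at least $2n_v+1$ sensors. A convex FOV splits at most two such pairs on each grid line, and it meets $O(\rho^{D-1})$ of these lines. This gives $m\ge cn\rho^{1-D}(2n_v+1)$, which settles the case $k<2^D$.

Otherwise, divide the grid into boxes of side $a=\lfloor k^{1/D}\rfloor\ge2$, truncated at its boundary. There are at most $n/2$ boxes, so those with at least two sites cover at least $n/2$ sites. The $O(a)$-neighborhood of the boundary of a FOV has volume $O(a\rho^{D-1})$. Each FOV therefore splits $O((\rho/a)^{D-1})$ boxes. Summing (4) over the boxes gives $m\ge cn\rho^{1-D}k^\alpha$. □

In physical units, let the site spacing be $\delta$ and let the sensing radius be of order $\varrho$. When $k^\alpha+n_v\ge\log n$, the required sensor density in the range of Corollary 5.2 has order $(k^\alpha+n_v)/(\delta\varrho^{D-1})$. This is a multi-target counterpart of the single-target law of [4]. In the plane, OR sensors cannot provide such a law.

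**Proposition 5.1.** *For any $n$ sites in the plane and $k\ge6$, a $(k,0)$-identifying network of OR sensors with closed disk FOVs has at least $n$ sensors.*

**Proof.** Enlarge the disks slightly and perturb the sites into general position without changing $A$. The Delaunay graph is planar, and the sites in any disk induce a connected subgraph of it. Choose a site $p$ with at most five neighbors. Its set of neighbors must be distinguished from the same set with $p$ added. So some disk contains $p$ and no neighbor, and hence no other site. Delete $p$ and repeat with the Delaunay graph of the remaining sites. This produces $n$ distinct disks. □

### 5.3. Real-valued signals

The link between LP decoding and $l_1$ minimization is due to Dimakis, Smarandache and Vontobel [16]. Here it yields a uniform guarantee for tomography. Let $H$ be the incidence matrix of the slabs constructed from Example 2.1(i) with $n_v=0$, regarded as a real matrix.

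**Corollary 5.3.** *With probability at least $1-1/n$, the matrix $H$ has $O_D(n^{1/D}(k^\alpha+\log n))$ rows and the following holds for every $x\in\mathbb R^P$. Suppose that $\|y-Hx\|_1\le\eta$, and let $\hat x$ minimize $\|\hat x\|_1$ subject to $\|y-H\hat x\|_1\le\eta$. Then*

$$\|\hat x-x\|_1\le\max\{2\eta,\ 4\|x_{P\setminus E}\|_1\},$$

*where $E$ indexes the $k$ entries of $x$ of largest magnitude. Conversely, determining all real $k$-sparse signals from sums over FOVs of complexity at most $\Delta$ requires $\Omega_{D,\Delta}(n^{1/D}k^\alpha)$ sums.*

**Proof.** Put $\omega_p=|\hat x_p-x_p|$. The triangle inequality gives $V(\omega)\le\|H(\hat x-x)\|_1\le2\eta$. If $\omega(E)\ge\|\omega\|_1/4$, apply Theorem 4.1. Otherwise, $\|\hat x\|_1\le\|x\|_1$ gives

$$\|\omega\|_1\le2\omega(E)+2\|x_{P\setminus E}\|_1\le\tfrac12\|\omega\|_1+2\|x_{P\setminus E}\|_1.$$

For the converse, repeat the proof of Theorem 2.1. The columns of a group with $|G|\le k$ must be linearly independent, and their rank is at most $m_G+1$. The resulting inequality $m_G\ge|G|-1$ replaces (4). □

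## 6. Conclusion

On a cubic grid, the number of bounded-complexity binary sensors needed to locate $k$ targets has been determined up to a constant factor whenever $k^{1-1/D}+n_v\ge\log n$. Half-space parity sensors attain this order with polynomial-time recovery. Neither a different placement of the sites nor a different operator of the form (2) can improve it.

Several questions remain open. When $k^{1-1/D}+n_v<\log n$, the bounds proved here differ by a factor of at most $O(\log n)$. The construction is random and its constants are large, so an explicit design with practical constants would be valuable. It would also be of interest to attain the same number of sensors with a decoder as simple as the matching pursuit algorithm of [1].
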